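\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}

\begin{document}
\title{Helly Numbers of Discrete Interventional Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A discrete interventional DAG model is defined by comparing its experiments two at a time. We ask how many experiments must be compared at once to define the variety of the model. For perfect DAGs, and a class of targets that includes all single-node interventions, we give a graphical condition that holds exactly when this number stays bounded as the state spaces and the number of experiments grow. The same condition characterizes generation of the vanishing ideal in bounded degree. For single-node interventions on an arbitrary DAG we prove a sharp upper bound that is linear in the number of parameters. We compute the number exactly for interventions on the middle node of a three-node DAG, and we show that generating the ideal can take superpolynomially more experiments than cutting out the variety.
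\end{abstract}

\maketitle

\section{Introduction}

A causal model based on a \emph{directed acyclic graph} (DAG) $\GG$ assigns to each variable a conditional distribution given its parents. An experiment alters the conditional distributions of a set of variables, its \emph{target}, and leaves the others unchanged. For a list $\I$ of targets, the resulting tuples of distributions form the \emph{interventional DAG model} $\MM_\I(\GG)$ of Yang, Katcoff and Uhler \cite{YKU18}. A target may be listed many times, as happens when one gene is perturbed at several doses. By definition, a tuple of positive distributions belongs to this model as soon as each pair of its members belongs to the corresponding two-experiment model.

Duarte and Solus \cite{DS20} began the study of the vanishing ideal $\FF_{\GG,\I}$ of $\MM_\I(\GG)$ for discrete variables. They proved that it is a minimal prime of an ideal generated by quadrics, each involving at most two experiments. They also found that quadrics generate $\FF_{\GG,\I}$ when the model is \emph{balanced}, which means that $\GG$ is perfect and each target contains all of its ancestors. This suggests a question. \emph{How many experiments must appear together in the equations of an interventional model?} We write $h(\GG,\I)$ for the number needed to cut out the variety, and call it the \emph{Helly number} of the model. We write $g(\GG,\I)$ for the number needed to generate the ideal.

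Our main result, Theorem~\ref{thm:main}, concerns a perfect DAG and a fixed set of targets, with the state spaces and the multiplicities of the targets allowed to grow. It covers all balanced models, all single-node targets and all targets that contain no sink. It shows that boundedness of $h$, boundedness of $g$ and generation in bounded degree are equivalent. They hold exactly when every target is ancestral or a single sink, and the targets satisfy a pairwise separation condition in the skeleton of $\GG$.

We also obtain quantitative results. For single-node targets on any DAG, Theorem~\ref{thm:upper} bounds $h$ linearly in the number of parameters of the observational model, however many experiments there are. This bound is attained. Theorem~\ref{thm:three} treats repeated interventions on the middle node of $1\to2\to3$, when that node has $d$ states. Here $h=2d$, and adding the edge $1\to3$ changes this to $\lfloor (d+2)^2/4\rfloor$ once node $1$ has enough states. Theorem~\ref{thm:gap} gives models with $h=2r^2$ and $g\geq r^2\binom{2r}{r}$. Large Helly numbers also occur for binary variables with no repeated target (Example~\ref{ex:binary}).

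Apart from \cite{DS20}, the closest earlier work is that of Garcia, Stillman and Sturmfels \cite{GSS05}. If the index of the experiment is viewed as a fourth variable, our three-node models become networks 21 and 10 of \cite[Table 1]{GSS05}, whose local Markov ideals are shown there not to be prime in general. Nicklasson \cite{N23} gives obstructions to quadratic generation for DAG models, and Kang and Tian \cite{KT07} study polynomial constraints under hard interventions. We know of no earlier bounds on the number of experiments in the equations of unbalanced models. The number $g$ is an analogue of the Markov complexity of Santos and Sturmfels \cite{SS03}, and of the number of cameras in a generator of a multiview ideal \cite{AST13}. The case of the three-node chain is a relative of Polyanskii's Helly-type theorem for common eigenvectors \cite{P16}.

\section{Preliminaries}

We first recall the ideals of \cite{DS20} and define $h$ and $g$. We then collect the facts about perfect DAGs that are used in Section~\ref{sec:decomposable}.

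\subsection{Discrete interventional DAG models}
Let $\GG=(V,E)$ be a DAG in which node $j$ has state space $[d_j]$, with $d_j\geq2$. For $A\subset V$ put $\RR_A=\prod_{j\in A}[d_j]$, and let $\RR=\RR_V$. A \emph{table} is an element of $\C^\RR$. Unit vectors are written $e_x$. We let $\pa(j)$ be the set of parents of $j$, and put $\fa(j)=\pa(j)\cup\{j\}$ and $\fa(I)=\bigcup_{j\in I}\fa(j)$. A set $I$ is \emph{ancestral} if $\fa(I)=I$. A \emph{sink} is a node with no children.

A \emph{kernel} at $j$ is a complex-valued function $\theta_j(x_j\mid x_{\pa(j)})$ whose sum over $x_j$ is always $1$. Let $\I=(I_1,\dots,I_n)$ be a list of subsets of $V$, possibly with repetitions. The index $k$ is an \emph{experiment} with target $I_k$, and it is \emph{observational} if $I_k=\emptyset$. Kernels $\theta_j,\theta_j^k$ and scalars $t_k$ determine the tables
\begin{equation}\label{eq:param}
p^k(x)=t_k\prod_{j\in I_k}\theta^k_j(x_j\mid x_{\pa(j)})\prod_{j\notin I_k}\theta_j(x_j\mid x_{\pa(j)}),\qquad k\in[n].
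\end{equation}
Let $X_{\GG,\I}$ be the closure of the set of tuples $(p^1,\dots,p^n)$ so obtained. The Zariski and Euclidean closures agree. The prime ideal $\FF_{\GG,\I}$ of $X_{\GG,\I}$ is homogeneous in each table. It is the multihomogeneous ideal of $\MM_\I(\GG)$ from \cite[Section 4.1]{DS20}, taken over $\C$.

\subsection{Helly numbers}
For $K\subset[n]$ let $\I_K=(I_k)_{k\in K}$. Then $\FF_{\GG,\I_K}$ consists of the elements of $\FF_{\GG,\I}$ that involve only the experiments in $K$.

\begin{definition}
Let $\FF^{\leq r}$ be the ideal generated by all $\FF_{\GG,\I_K}$ with $|K|\leq r$. We set
\[
h(\GG,\I)=\min\big\{r:\sqrt{\FF^{\leq r}}=\FF_{\GG,\I}\big\},\qquad
g(\GG,\I)=\min\big\{r:\FF^{\leq r}=\FF_{\GG,\I}\big\}.
\]
\end{definition}

A multihomogeneous polynomial of degree $\delta$ involves at most $\delta$ experiments. So if $\FF_{\GG,\I}$ is generated in degree at most $\delta$, then
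\begin{equation}\label{eq:hg}
h(\GG,\I)\leq g(\GG,\I)\leq\delta.
\end{equation}

Call a family of tables $(p^k)_{k\in K}$ \emph{consistent} if it lies in $X_{\GG,\I_K}$. Deleting tables or adjoining zero tables preserves consistency. Hence, by the Nullstellensatz, \emph{$h(\GG,\I)$ is the largest size of a minimal inconsistent family}, or $0$ if there is no such family. We use this description throughout.

\subsection{Perfect DAGs}\label{subsec:perfect}
The DAG $\GG$ is \emph{perfect} if every $\fa(j)$ is a clique of its skeleton. The skeleton is then chordal. Paths are taken in the skeleton unless they are called directed.

\begin{theorem}[{\cite[Theorem 4.7 and Corollary 3.3]{DS20}}]\label{thm:DS}
Suppose $\emptyset\in\I$. The interventional staged tree of $(\GG,\I)$ is balanced if and only if $\GG$ is perfect and all targets are ancestral. In that case $\FF_{\GG,\I}$ is generated by quadrics.
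\end{theorem}

\begin{definition}
Two vertex sets $F,F'$ of a graph are \emph{compatible} if every path from $F\setminus F'$ to $F'\setminus F$ meets $F\cap F'$. A set $F$ is \emph{convex} if it contains every chordless path whose ends lie in $F$.
\end{definition}

Cliques are convex. In a perfect DAG, a chordless path has no collider $u\to v\leftarrow w$, so it consists of two directed paths, possibly trivial, that leave a common vertex. Therefore ancestral sets are convex. Any two of them are compatible, since a shortest path violating compatibility would be chordless, and its common vertex would lie in both sets.

\section{Helly Numbers of Interventional DAG Models}

\subsection{General bounds}
We begin with single-node targets on an arbitrary DAG. Let $n_j=(d_j-1)|\RR_{\pa(j)}|$ be the number of free parameters of a kernel at $j$.

\begin{lemma}\label{lem:linear}
Let $I=\{j\}$ or $I=\emptyset$. In a consistent family, the tables with target $I$ span a space of dimension at most $n_j+1$ or $1$, respectively. The family stays consistent if a linear combination of these tables is adjoined as a new experiment with target $I$.
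\end{lemma}

\begin{proof}
Fix the kernels $\theta_v$. The arrays $t_k\theta^k_j$ are dense in the space of arrays whose sum over $x_j$ is constant, and this space has dimension $n_j+1$. So the tables \eqref{eq:param} with target $\{j\}$ are dense in a linear space of dimension at most $n_j+1$. The observational tables form a line. This proves both claims for families of the form \eqref{eq:param}, and both pass to limits.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose every target has at most one node, and let $T\neq\emptyset$ be the set of targeted nodes. Then
\[
h(\GG,\I)\leq 1+\sum_{j\in T}(n_j+1).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:linear}, the tables with a given target in a minimal inconsistent family are linearly independent. If $n_j+2$ of them have target $\{j\}$, or two are observational, then these are already inconsistent and make up the whole family. Otherwise there are at most $n_j+1$ tables for each $j\in T$ and at most one other table. The bound holds in each case.
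\end{proof}

Lower bounds come from directed paths that enter a target and leave it again.

\begin{theorem}\label{thm:lower}
Let $i\to j_1\to\dots\to j_r\to l$ be a directed path in $\GG$, with $r\geq 1$. Let $I$ contain $j_1,\dots,j_r$ but neither $i$ nor $l$. If $I$ occurs at least $2|\RR_I|$ times in $\I$, then $h(\GG,\I)\geq 2d_{j_r}$.
\end{theorem}

\begin{proof}
Write $j=j_r$. For $(a,y)\in\{1,2\}\times\RR_I$, let $x(a,y)$ be the outcome with $x_i=a$, $x_I=y$ and all other coordinates equal to $1$. Let $x'(a,y)$ be the same outcome with $x_l$ changed to $2$. Assign the tables
\[
P^{a,y}=e_{x(a,y)}-e_{x'(a,y)}
\]
to $2|\RR_I|$ experiments with target $I$.

For generic parameters, let $w(a,y)$ be the value of $\prod_{v\notin I}\theta_v$ at $x(a,y)$. Summing over the nodes of $I$ in reverse topological order gives
\begin{equation}\label{eq:weights}
\sum_{y\in\RR_I}\frac{p^k(x(a,y))}{w(a,y)}=t_k\qquad(a=1,2)
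\end{equation}
whenever $I_k\subset I$. Subtracting the two identities shows that the square matrix $(p^k(x(a,y)))_{k,(a,y)}$ has dependent columns. Its determinant therefore vanishes on consistent families. For the tables $P^{a,y}$ this matrix is the identity, so they are inconsistent.

It remains to show that a subfamily with fewer than $2d_j$ members is consistent. There is a pair $(a_0,b_0)\in\{1,2\}\times[d_j]$ such that no member has $(a,y_j)=(a_0,b_0)$. Put $a_1=3-a_0$ and let $N\to\infty$. Let $\theta_i$ give weight $1/N$ to $a_0$ and $1-1/N$ to $a_1$. Let
\[
\theta_l=\begin{cases}e_1+N(e_1-e_2)&\text{if }x_j=b_0,\\ e_1+N^3(e_1-e_2)&\text{otherwise,}\end{cases}
\]
and let $\theta_v=e_1$ at all other nodes outside $I$.

Consider a member $(a,y)$. If $y_j=b_0$, then $a=a_1$. Choose kernels on $I$ that force $x_I=y$. With $t_k=1$, the resulting table is $NP^{a,y}+O(1)$.

If $y_j\neq b_0$, pick $y'\in\RR_I$ that differs from $y$ exactly at $j_1,\dots,j_r$ and has $y'_j=b_0$. Using deterministic kernels in which each $j_s$ depends only on its predecessor on the path, we can force $x_I=y$ when $x_i=a$, and $x_I=y'$ otherwise. The table is then $\theta_i(a)N^3P^{a,y}+O(N)$, and $\theta_i(a)N^3\geq N^2$. In both cases a suitable choice of $t_k$ makes the table converge to $P^{a,y}$.
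\end{proof}

Suppose $T=\{j\}$, where $j$ has a child and a single, binary, parent. Then the bounds in Theorems~\ref{thm:upper} and~\ref{thm:lower} both equal $2d_j$, so both are sharp. Theorem~\ref{thm:lower} also gives a converse to the last assertion of Theorem~\ref{thm:DS}, for every choice of state spaces.

\begin{corollary}
Let $\GG$ be perfect and $\emptyset\in\I$. Suppose that no target contains a sink and that each nonempty target $I$ occurs at least $2|\RR_I|$ times. Then the following are equivalent:
\begin{enumerate}
\item the interventional staged tree of $(\GG,\I)$ is balanced,
\item $\FF_{\GG,\I}$ is generated by quadrics, and
\item $h(\GG,\I)\leq3$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:DS} and \eqref{eq:hg} give $(1)\Rightarrow(2)\Rightarrow(3)$. If (1) fails, some edge enters a target $I$ from outside. Continue this edge to a directed path ending in a sink. The path must leave $I$, so $h\geq4$ by Theorem~\ref{thm:lower}.
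\end{proof}

The next example uses neither repeated targets nor large state spaces.

\begin{example}\label{ex:binary}
Let $\GG$ be the chain $1\to\dots\to m$, with $m\geq3$ and states $\pm1$, and let $\I=(\emptyset,\{2\},\dots,\{m\})$. We claim that $h(\GG,\I)\geq m-1$. Number the experiments $0,2,\dots,m$ and set
\[
P^0(x)=x_1x_2x_m,\qquad P^2=x_1P^0,\qquad P^i=x_{i-1}x_iP^0\quad(3\leq i\leq m).
\]

Let $[a,b]_i$ be the outcome with $(x_{i-1},x_i)=(a,b)$ and all other coordinates $1$. For tables without zero entries, define $2\times2$ matrices
\[
A(a,b)=\frac{p^0([a,b]_2)}{p^0([a,1]_2)},\qquad B_i(a,b)=\frac{p^i([a,b]_i)}{p^0([a,1]_i)}.
\]
For generic parameters, put $\mu_i(b)=1/\theta_{i+1}(1\mid b)$ for $i<m$, and $\mu_m=(1,1)^\top$. Then $B_i\mu_i\in\C\mu_{i-1}$ and $A\mu_2\in\C\mu_1$. Hence $\det(Aw,B_2w)=0$ for $w=B_3\cdots B_m(1,1)^\top$. At $P$ we have $A(a,b)=b$, $B_m(a,b)=a$ and $B_i(a,b)=ab$ for $i<m$. So $w$ is a nonzero multiple of $(1,-1)^\top$ and the determinant is nonzero. Thus $P$ is inconsistent.

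Now omit $P^s$, where $2\leq s\leq m$. For $\chi=x_i$ or $\chi=x_{i-1}x_i$, the kernel $\frac12(1+N\chi)$ at node $i$ contributes the factor $\chi$ after rescaling and letting $N\to\infty$. The uniform kernel contributes the factor $1$. Use the factor $x_1$ at node $1$. At each $i>s$ use $(x_{i-1}x_i,1)$ as the factors for $(\theta_i,\theta_i^i)$. If $s=2$, use $1$ at node $2$. If $s\geq3$, use $(x_2,x_1x_2)$ at node $2$, $(1,x_{i-1}x_i)$ at each $3\leq i<s$, and $x_s$ at node $s$. The limit consists of the remaining tables. So every inconsistent subfamily contains $P^2,\dots,P^m$.
\end{example}

The tables used so far have total sum zero. Many experiments can also be needed for real tables that sum to one and lie arbitrarily close to the model.

\begin{example}\label{ex:local}
Suppose $\GG$ contains $i\to j\to l$ and $i\to l$. With the notation of Theorem~\ref{thm:lower} for $I=\{j\}$, and any $\epsilon>0$, put
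\[
Q^0=e_{x(1,1)},\qquad Q^b=Q^0+\epsilon P^{2,b}\quad(b\in[d_j]).
\]
Here $Q^0$ is observational and each $Q^b$ has target $\{j\}$. Since $t_k=\sum_xp^k(x)$, identity \eqref{eq:weights} shows that the vectors $\big(p^k(x(2,1)),\dots,p^k(x(2,d_j)),\sum_xp^k(x)\big)$ of a consistent family span at most $d_j$ dimensions. So these $d_j+1$ tables are inconsistent.

Omit $Q^{b_0}$, where $0\leq b_0\leq d_j$. Let $\theta_i$ give weights $1-1/N$ and $1/N$ to states $1$ and $2$. Let $\theta_l=e_1+\epsilon N(e_1-e_2)$ when $x_i=2$ and $x_j\neq b_0$. When $x_i=2$, let experiment $b$ force $x_j=b$, and let the observational experiment, if present, force $x_j=b_0$. In all other cases let the kernels equal $e_1$. With all $t_k=1$, the tables converge to the remaining $Q$'s. So no equation in at most $d_j$ experiments detects the inconsistency.
\end{example}

\subsection{DAGs on three nodes}
In this subsection $\GG$ is either the \emph{chain} $1\to2\to3$ or the \emph{triangle}, which also has the edge $1\to3$. The list $\I_n$ consists of $n$ copies of $\{2\}$. Replacing one copy by $\emptyset$ does not change the variety.

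\begin{lemma}\label{lem:closure}
For the triangle, $(p^k)_{k\in[n]}$ is consistent if and only if
\begin{equation}\label{eq:factor}
p^k(a,b,c)=U_a(k,b)\,\gamma_{ab}(c)
\end{equation}
for some $n\times d_2$ matrices $U_a$ and nonzero vectors $\gamma_{ab}\in\C^{d_3}$ for which there are nonzero $\sigma_a\in\C^{d_2}$ and $t\in\C^n$ with
\begin{equation}\label{eq:lines}
s_a\in\C\sigma_a\quad\text{and}\quad U_a\sigma_a\in\C t\qquad\text{for all }a\in[d_1].
\end{equation}
Here $s_a(b)=\sum_c\gamma_{ab}(c)$. The same holds for the chain, with $\gamma_{ab}$ and $\sigma_a$ required to be independent of $a$.
\end{lemma}

\begin{proof}
Tuples of the form \eqref{eq:param} satisfy the condition with $\gamma=\theta_3$ and $\sigma_a=(1,\dots,1)$. To see that the condition is closed, note that rescaling $\gamma_{ab}$ can be compensated in $\sigma_a(b)$ and in column $b$ of $U_a$. So all $\gamma_{ab}$, $\sigma_a$ and $t$ may be taken to be unit vectors. The $U_a$ then stay bounded along a convergent sequence of tuples, and we can pass to a subsequence.

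Conversely, the data $(U,\gamma,\sigma,t)$ satisfying \eqref{eq:lines} form an open subset of a vector bundle over the space of all $(\sigma,t)$. This is irreducible, so we may assume the data are generic. Then $U_as_a=\alpha_at$, and the numbers $s_a(b)$, $t_k$, $\alpha_a$ and $\alpha_+=\sum_a\alpha_a$ are all nonzero. The kernels
\[
\theta_1(a)=\frac{\alpha_a}{\alpha_+},\qquad \theta_2^k(b\mid a)=\frac{U_a(k,b)s_a(b)}{\alpha_at_k},\qquad \theta_3(c\mid a,b)=\frac{\gamma_{ab}(c)}{s_a(b)}
\]
and the scalars $\alpha_+t_k$ put the tuple in the form \eqref{eq:param}.
\end{proof}

Two factorizations \eqref{eq:factor} of one family have the same matrices $U_a$, up to multiplying columns by nonzero scalars. For the chain these scalars are independent of $a$. Also, $U_as_a$ lists the margins $\sum_{b,c}p^k(a,b,c)$, so it does not depend on the factorization. This gives the following necessary condition, valid for \emph{any} factorization.

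\begin{itemize}
\item[$(*)$] If the subfamily indexed by $K$ is consistent, there are nonzero $\sigma_a$ and a nonzero $t\in\C^K$ such that $(U_a\sigma_a)_K$ and $(U_as_a)_K$ lie in $\C t$ for all $a$. For the chain, $\sigma_a$ is independent of $a$.
\end{itemize}

\begin{theorem}\label{thm:three}
Let $H=2d_2$ for the chain, and $H=\max_{2\leq r\leq d_1}r(d_2+2-r)$ for the triangle. Then $h(\GG,\I_n)\leq H$ for all $n$, with equality for $n\geq H$. In particular, for the triangle with $d_1>d_2/2$ the value is $\lfloor(d_2+2)^2/4\rfloor$.
\end{theorem}

\begin{proof}
For the upper bounds, let $(p^k)_{k\in[n]}$ be minimal inconsistent with $n\geq3$. The existence of a factorization \eqref{eq:factor} is expressed by $2\times2$ minors, each involving at most two experiments. The same is true of the condition that the margin vectors $U_as_a$ lie on one line. All pairs are consistent, so both conditions hold.

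\emph{The chain.} If the common value $s$ of the $s_a$ were nonzero, then $\sigma=s$ would satisfy \eqref{eq:lines}. So $s=0$. Let $M^k$ be the $d_1\times d_2$ matrix $(U_a(k,b))_{a,b}$. By Lemma~\ref{lem:closure}, there is no $\sigma\neq0$ for which all $M^k\sigma$ lie on one line. By $(*)$, for each $k$ there are nonzero vectors $\sigma^k$ and $\alpha^k$ with $M^l\sigma^k\in\C\alpha^k$ for all $l\neq k$. Necessarily $M^k\sigma^k\notin\C\alpha^k$. For a generic linear map $\pi:\C^{d_1}\to\C^2$, the number $\det(\pi\alpha^k,\pi M^l\sigma^k)$ is therefore nonzero exactly when $k=l$. It depends linearly on $\pi M^l$. So the $2\times d_2$ matrices $\pi M^l$ are linearly independent, and $n\leq2d_2$. The lower bound is Theorem~\ref{thm:lower}.

\emph{The triangle.} Define subspaces of $\C^n$ by
\[
W_a=\begin{cases}\C\,U_as_a&\text{if }U_as_a\neq0,\\ \operatorname{im}U_a&\text{if $s_a=0$ and $U_a$ is injective},\\ \C^n&\text{otherwise.}\end{cases}
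\]
For each nonzero $t\in W_a$, some $\sigma_a\neq0$ satisfies \eqref{eq:lines}. Hence $\bigcap_aW_a=0$. Take a minimal $A\subset[d_1]$ with $\bigcap_{a\in A}W_a=0$, and let $r=|A|\geq2$. For $a\in A$ one of the first two cases applies, so $\dim W_a\leq d_2$. By minimality there are vectors $v_a\notin W_a$ that lie in $W_{a'}$ for all $a'\in A\setminus\{a\}$. These are linearly independent, and each $W_a$ contains $r-1$ of them. So $W=\sum_{a\in A}W_a$ satisfies
\[
\dim W\leq r+r(d_2-r+1)=r(d_2+2-r).
\]
Choose $K\subset[n]$ of size $\dim W$ such that the projection $W\to\C^K$ is injective. If $K$ indexed a consistent subfamily, the vector $t$ in $(*)$ would lie in the projection of each $W_a$ with $a\in A$. These projections intersect in $0$. So the subfamily is inconsistent, and $n=|K|\leq H$.

For the lower bound let $2\leq r\leq\min(d_1,d_2+1)$ and $n=r(d_2+2-r)$. Partition $[n]$ into $[r]$ and blocks $B_1,\dots,B_r$ of size $d_2+1-r$. For $a\leq r$, let $U_a$ have the $d_2$ columns $e_k$ with $k\in([r]\setminus\{a\})\cup B_a$. Let $U_a=0$ for $a>r$, and let $\gamma_{ab}=e_1-e_2$, so that all $s_a=0$. The matrices $U_1,\dots,U_r$ are injective and their images intersect in $0$. So the family is inconsistent by $(*)$.

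A matrix $U_a$ with a zero column imposes no condition on $t$ in \eqref{eq:lines}. If an experiment in $B_a$ is omitted, then $U_a$ acquires a zero column, and $t=e_a$ works. If the experiment $a\in[r]$ is omitted, then every $U_{a'}$ with $a'\neq a$ has a zero column, and any column of $U_a$ serves as $t$. So the family is minimal inconsistent.
\end{proof}

The formula for the triangle applies to any complete DAG with one targeted node that is neither first nor last: merge its predecessors into one variable and its successors into another.

The linear bound of Theorem~\ref{thm:upper} has no counterpart for $g$.

\begin{theorem}\label{thm:gap}
Let $\GG$ be the chain with $d_1=r+1$ and $d_2=r^2$, where $r\geq2$. Let $n\geq D:=r^2\binom{2r}{r}$. Then $h(\GG,\I_n)=2r^2$ and $g(\GG,\I_n)\geq D$.
\end{theorem}

\begin{proof}
The value of $h$ is given by Theorem~\ref{thm:three}. For $g$, first consider $r+1$ experiments. View $U=(U_a(k,b))$ as a list of $r^2$ square matrices of size $r+1$, indexed by $b$. Let $Z$ be the set of lists that have a nontrivial linear combination of rank at most one. The Segre variety $\mathbb P^r\times\mathbb P^r$ has codimension $r^2$ and degree $\binom{2r}{r}$. So $Z$ is the zero set of its Chow form $C$, which is irreducible of degree $\binom{2r}{r}$ in the Pl\"ucker coordinate ring \cite[Chapter 3, Section 2]{GKZ94}. As a polynomial in $U$, it has degree $D$. It remains irreducible, because any factor is $\mathrm{SL}_{r^2}$-invariant and hence a polynomial in the Pl\"ucker coordinates.

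Let $f$ be $C$ evaluated at $U_a(k,b)=p^k(a,b,1)$. For generic parameters, the combination with coefficients $1/\theta_3(1\mid b)$ is the rank one matrix $(t_k\theta_1(a))$. So $f\in\FF_{\GG,\I_{r+1}}$. By Lemma~\ref{lem:closure}, the substitution $p^k(a,b,\cdot)=U_a(k,b)(e_1-e_2)$ maps $Z$ into $X_{\GG,\I_{r+1}}$. It therefore sends every element of $\FF_{\GG,\I_{r+1}}$ to a multiple of $C$, and those of degree less than $D$ to zero. It sends $f$ to $C$. Thus $f$ is not generated by elements of lower degree.

Since $Z$ is stable under scaling each experiment, $f$ has a multidegree $(D_1,\dots,D_{r+1})$. Partition $[D]$ into blocks of these sizes. In $f$, replace $p^k$ by the sum of the tables in block $k$, and let $\tilde f$ be the part that is linear in each of the $D$ tables. By Lemma~\ref{lem:linear}, $\tilde f\in\FF_{\GG,\I_n}$. If $g(\GG,\I_n)<D$, then comparing multidegrees shows that $\tilde f$ is generated by elements of degree less than $D$. Now set every table in block $k$ equal to $p^k$, and the remaining $n-D$ tables to zero. This maps $\FF_{\GG,\I_n}$ into $\FF_{\GG,\I_{r+1}}$ and sends $\tilde f$ to $D_1!\cdots D_{r+1}!\,f$, a contradiction.
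\end{proof}

\section{Interventions on Decomposable Models}\label{sec:decomposable}

From now on $\GG$ is perfect. Ancestral targets and single sinks escape the obstruction in Theorem~\ref{thm:lower}. We show that, for such targets, boundedness is decided by compatibility of the sets $\fa(I)$. These sets are ancestral or cliques, so they are convex.

\subsection{Incompatible targets}
The equations in the next proof are modeled on the cycle moves for tables with no three-way interaction \cite{DSt98}.

\begin{proposition}\label{prop:cycle}
Let each of $I,J$ be ancestral or a single sink, and suppose $\fa(I)$ and $\fa(J)$ are not compatible. Let $m\geq2$. If all $d_v\geq m$, and $I$ and $J$ each occur at least $m$ times in $\I$, then $h(\GG,\I)\geq2m$.
\end{proposition}

\begin{proof}
Two ancestral sets are compatible, so we may assume $J=\{j\}$ with $j$ a sink. If $I$ is ancestral, then $j\notin I$, since otherwise $\fa(J)\subset I$. In this case take a shortest path $v_1,\dots,v_r,j$ from $I$ to $j$ that avoids $\fa(I)\cap\fa(J)$. Otherwise $I=\{i\}$ for a sink $i\neq j$, and we take a shortest path $i,v_1,\dots,v_r,j$ avoiding that intersection. In both cases the path exists by incompatibility, it is chordless, and $r\geq2$. Among $v_1,\dots,v_r$, only $v_1$ lies in $\fa(I)$ and only $v_r$ lies in $\fa(J)$.

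Identify $[m]$ with $\Z/m$. Let $x(a,b)$ be the outcome with $x_{v_1}=a$, $x_{v_2}=\dots=x_{v_r}=b$ and all other coordinates $1$. For generic parameters, the ratio of a table with target $I$ to $\prod_v\theta_v$, evaluated at $x(a,b)$, depends only on $a$. For target $J$ it depends only on $b$. So consistent tables $p^a$ with target $I$ and $q^a$ with target $J$ satisfy
\[
\prod_{a\in\Z/m}p^a(x(a,a))\,q^{a+1}(x(a,a+1))=\prod_{a\in\Z/m}p^a(x(a,a+1))\,q^{a}(x(a,a)).
\]
Let $Q^{a+1}=e_x-e_{x'}$, where $x=x(a,a+1)$ and $x'$ is $x$ with $x_j$ changed to $2$. If $I$ is ancestral, let $P^a=e_{x(a,a)}$. Otherwise define $P^a$ like $Q^{a+1}$, using $x(a,a)$ and the sink $i$. For these $2m$ tables the left side is $1$ and the right side is $0$. So they are inconsistent.

List the cells cyclically as $c_1=(1,1),c_2=(1,2),c_3=(2,2),\dots,c_{2m}=(m,1)$. Each of our tables belongs to one cell. Let $L_s$ be the row of $c_s$ for odd $s$ and its column for even $s$. The only listed cells in $L_s$ are $c_s$ and $c_{s+1}$. Suppose the table of $c_{s_0}$ is omitted. Take the distribution supported on the outcomes $x(c_{s_0+u})$, $1\leq u\leq2m$, with weights proportional to $N^{-u}$. It is a Markov chain along the collider-free path $v_1,\dots,v_r$. So it equals $\prod_v\theta_v$, for kernels that use only the edges of this path and equal $e_1$ off it. For $s\neq s_0$, the cell $c_s$ has $N$ times the weight of $c_{s+1}$.

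If the experiment of $c_s$ targets the sink $i$ or $j$, give that sink the kernel $e_1+N^{2m+1}(e_1-e_2)$ on $L_s$ and $e_1$ elsewhere. If it has the ancestral target $I$, then $v_1\to v_2$ is an edge, and forcing the value of $x_{v_1}$ conditions the distribution on the row $L_s$. In both cases the rescaled table converges to the table of $c_s$ as $N\to\infty$. So the family is minimal inconsistent.
\end{proof}

\subsection{Compatible targets}
We need two lemmas on chordal graphs.

\begin{lemma}\label{lem:order}
Let $F_1,\dots,F_n$ be pairwise compatible convex sets in a chordal graph. The vertices can be ordered so that the set $\Pi(v)$ of earlier neighbors of each vertex $v$ is a clique, and $\Pi(v)\subset F_k$ whenever $v\in F_k$.
\end{lemma}

\begin{proof}
Let $\tau(v)=\{k:v\in F_k\}$. By compatibility, adjacent vertices have nested values of $\tau$. Choose an inclusion-minimal value $\tau_0$ and a connected component $C$ of the subgraph induced on $\tau^{-1}(\tau_0)$. Let $B$ be the set of neighbors of $C$ outside $C$. Then $\tau(v)\supsetneq\tau_0$ for $v\in B$.

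We claim that $B$ is a clique. Given distinct $v,v'\in B$, pick $k\in\tau(v)\setminus\tau_0$ and $k'\in\tau(v')\setminus\tau_0$. There is a path from $v$ to $v'$ with interior in $C$, and $C$ is disjoint from $F_k\cup F_{k'}$. By compatibility, one of $F_k,F_{k'}$ contains both $v$ and $v'$. If they were not adjacent, a shortest such path would be chordless, contradicting convexity.

By Dirac's theorem \cite{D61}, a chordal graph is complete or has two nonadjacent vertices whose neighborhoods are cliques. Applied to $C\cup B$, it gives a vertex $l\in C$ whose neighborhood is a clique. Every neighbor $v$ of $l$ has $\tau(v)\supset\tau(l)$. Put $l$ last, delete it from the graph and from all $F_k$, and use induction.
\end{proof}

In the same setting, give each vertex a finite state space, and consider multisets of pairs $(k,x)$, where $k\in[n]$ and $x$ is a joint outcome. The \emph{pooled margins} of a multiset count, for every clique $Q$, how often each value of $x_Q$ occurs. The \emph{own margins} of $k$ are the same counts among the pairs with label $k$, for cliques $Q\subset F_k$. The empty clique is included. The next lemma is the usual argument for decomposable models \cite{Do03,S07}, and is closely related to the quadratic generation in Theorem~\ref{thm:DS}.

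\begin{lemma}\label{lem:quadratic}
Two multisets with the same pooled and own margins are connected by moves that replace at most two pairs and preserve all these margins.
\end{lemma}

\begin{proof}
We use induction on the number of vertices, the empty graph being trivial. Let $l$ be the last vertex in Lemma~\ref{lem:order}, and let $\Pi=\Pi(l)$. Define the \emph{class} of $(k,x)$ to be $(k,x_\Pi)$ if $l\in F_k$, and $(0,x_\Pi)$ otherwise. In the first case $\Pi\subset F_k$. So the size of each class is determined by the margins that do not involve $l$. The margins that involve $l$ are equivalent to the joint counts of class and $x_l$.

After forgetting $x_l$, the multisets are connected by induction. Each move preserves the sizes of the classes. So it lifts: match the removed pairs with inserted pairs of the same class, and carry the values of $x_l$ along. We may thus assume that the multisets agree once $x_l$ is forgotten. Exchanging values of $x_l$ within classes then makes them equal.
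\end{proof}

\begin{proposition}\label{prop:degree}
Suppose every target is ancestral or a single sink, and the sets $F_k=\fa(I_k)$ are pairwise compatible. Let $S$ be the set of sinks $j$ such that $\{j\}$ is a non-ancestral target. Then $\FF_{\GG,\I}$ is toric after a linear change of coordinates, and it is generated in degree at most
\[
\delta=\max\Big\{2,\ \sum_{j\in S}\big(|\fa(j)|+1\big)\Big\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a monomial parametrization.} For each $j\in S$, replace the state $d_j$ by a state $+$ that stands for summation over $x_j$, as in \cite{GSS05} and \cite[Remark 3.4]{N23}. Since $j$ is a sink, \eqref{eq:param} keeps its form. The kernels at $j$ now equal $1$ at $+$ and are arbitrary at the other states.

At the nodes outside $S$ we may drop the sum-to-one conditions without changing the closure. Indeed, take generic factors at these nodes and process them, in each experiment $k$, in reverse topological order. Divide the factor at $v$ by its sum over $x_v$. Multiply this sum into the factor at the last parent $u$ of $v$, or into $t_k$ if $v$ has no parent. This is allowed because $\pa(v)\subset\fa(u)$. The resulting kernel at $v$ depends only on the factors at $v$ and at its descendants outside $S$. If $v\notin I_k$, none of these nodes is in $I_k$. So this kernel is the same for all such $k$, as \eqref{eq:param} requires.

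Thus $\FF_{\GG,\I}$ is the kernel of a monomial map. A \emph{fiber} is a maximal set of monomials with the same image. By \cite{DSt98}, it suffices to connect each fiber by moves that replace at most $\delta$ variables.

\emph{Step 2: the fibers.} For $j\in S$ and each $k$ with $j\in I_k$, give $j$ a new copy of the states $1,\dots,d_j-1$. These states are \emph{private} to $k$ and replace the original ones in table $k$. The state $+$ is common to all tables. A monomial is then a multiset of pairs $(k,x)$. Comparing exponents of parameters shows that two monomials lie in the same fiber if and only if they have
\begin{enumerate}
\item the same pooled margins,
\item the same own margins for each $k$ with $I_k$ ancestral, and
\item the same number of pairs with each label $k$.
\end{enumerate}
Here we use that every clique lies in $\fa(v)$ for its last node $v$ in $\GG$. We also use that, for $j\in S$, the counts on $\fa(j)$ with $x_j=+$ follow from the other counts and the margin on $\pa(j)$.

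The moves below preserve the pooled margin on $\{j\}$ for $j\in S$, and the own margin on $\{j\}$ of each $k$ with $j\in I_k$. So each such $k$ continues to use only $+$ and its private states at $j$, and it accounts for all occurrences of those private states. Every multiset they produce is therefore a monomial.

Call $(k,x)$ \emph{free} if $I_k=\{j\}\subset S$ and $x_j=+$. For an outcome $z$ of $\fa(j)$ with $z_j=+$, let $\phi_u(z)$ count the free pairs of the monomial $u$ with target $\{j\}$ and $x_{\fa(j)}=z$. The contribution of the non-free pairs to the own margins is constant on a fiber. So is the number of free pairs with each label.

Let $u,u'$ lie in one fiber. If $\phi_u=\phi_{u'}$, then exchanging labels between free pairs with the same target makes all own margins agree. By Lemma~\ref{lem:quadratic}, $u$ and $u'$ are then connected by quadratic moves. So assume $\phi_u\neq\phi_{u'}$. It suffices to decrease $\|\phi_u-\phi_{u'}\|_1$ by replacing at most $\delta$ pairs of $u$.

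\emph{Step 3: a circulation.} Order the nodes as in Lemma~\ref{lem:order}. A \emph{prefix} is an initial segment $A$ of some $\fa(j)$ with $j\in S$. If $v$ is the last element of $A$, then $A=\Pi(v)\cup\{v\}$. Consequently
\begin{equation}\label{eq:prefix}
A\subset F_k\iff v\in F_k .
\end{equation}
A \emph{context} is an outcome $z$ of a prefix $A$. The contexts form a rooted tree, in which the parent of $z$ is obtained by deleting its last coordinate. The \emph{capacity} $c(z)$ is the number of pairs with $x_A=z$. It is constant on the fiber. The \emph{load} $\lambda_u(z)$ is the number of pairs $(k,x)$ of $u$ with $x_A=z$ and $A\subset F_k$. Clearly $\lambda_u\leq c$. Up to a term that is constant on the fiber, $\lambda_u(z)$ is the sum of $\phi_u$ over the subtree rooted at $z$.

Direct the tree away from its root. Add a terminal vertex for each $j\in S$, and an arc to it from each outcome $z$ of $\fa(j)$ with $z_j=+$. Give this arc the value $\phi_{u'}(z)-\phi_u(z)$. Give the tree arc entering a context $z$ the value $\lambda_{u'}(z)-\lambda_u(z)$. This is a nonzero integer circulation. So there is a circulation $\kappa$ with values $\pm1$ on a simple cycle, and $0$ elsewhere, whose signs agree with it.

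The cycle visits at least one terminal, and each terminal at most once. At a visited terminal $j$, it has value $-1$ on the arc from some context $z^{j}_{\rm old}$ and $+1$ on the arc from some $z^{j}_{\rm new}$. For each such $j$, we want to move one free pair from $z^{j}_{\rm old}$ to $z^{j}_{\rm new}$. This decreases $\|\phi_u-\phi_{u'}\|_1$. The loads after the change would be $\lambda_u+\kappa$. They lie between $\lambda_u$ and $\lambda_{u'}$, so they are at most $c$.

\emph{Step 4: realizing the change.} For each visited terminal $j$, choose a free pair at $z^{j}_{\rm old}$ and remove its label $k_j$. Unlabeled outcomes still count in the pooled margins, and we treat them as having $F=\emptyset$. We reinstall the labels one at a time.

To reinstall $k_j$, write $z=z^{j}_{\rm new}$ and take an unlabeled outcome $x$. If $x_{\fa(j)}\neq z$, let $v$ be the first node of $\fa(j)$ where they differ, and let $A=\Pi(v)$. The current load at $z_{A\cup\{v\}}$ is less than its final load, and so less than its capacity. Hence some outcome $x'$ in the multiset agrees with $z$ on $A\cup\{v\}$ and does not contribute to this load. By \eqref{eq:prefix}, its set $F'$ contains neither $v$ nor any later node of $\fa(j)$. So $F'\cap\fa(j)\subset A$.

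Let $C$ be the connected component of $v$ in the skeleton with $A$ deleted. Compatibility of $\fa(j)$ and $F'$ gives $C\cap F'=\emptyset$. Exchange $x_C$ and $x'_C$. Every clique is contained in $C\cup A$ or disjoint from $C$, and $x_A=x'_A$. So the pooled margins are unchanged. The value $x'_{F'}$ is unchanged as well, and $x$ now agrees with $z$ on $A\cup\{v\}$. After at most $|\fa(j)|$ exchanges we have $x_{\fa(j)}=z$, and we give $x$ the label $k_j$.

When all labels are reinstalled, we have a monomial in the same fiber with the desired value of $\phi$. At most $\sum_{j\in S}(|\fa(j)|+1)$ pairs have been altered.
\end{proof}

The bound $\delta$ must grow linearly with $|S|$, so a bounded Helly number need not be two.

\begin{example}
Let $\GG$ have a root with states $0,\dots,m-1$, where $m\geq2$, and $m$ binary children indexed by $\Z/m$. Let experiment $j$ target child $j$. Proposition~\ref{prop:degree} gives $g\leq3m$, and we claim that $h\geq m$. In the coordinates of Step 1, let $c_a$ be the outcome with root state $a$, state $+$ at children $a$ and $a+1$, and state $1$ at the other children. Then $\prod_ap^a(c_a)=\prod_ap^{a+1}(c_a)$ on the model. So the tables $P^a=e_{c_a}$ are inconsistent.

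By symmetry it suffices to omit $P^0$. Give root state $a$ a weight proportional to $N^{a/m}$. Let $\theta_j(1\mid a)$ be $0$ for $j\in\{a,a+1\}$ and $N$ otherwise, and let $\theta^j_j(1\mid a)=0$. For $j\neq0$, the entry of $p^j$ at $c_j$ dominates all others as $N\to\infty$. So $P^1,\dots,P^{m-1}$ are consistent.
\end{example}

\subsection{Models with bounded Helly number}
We can now state the characterization. Its hypothesis on the targets holds, in particular, if each one is a single node, is ancestral, or contains no sink.

\begin{theorem}\label{thm:main}
Let $\GG$ be a perfect DAG. Let $\DD$ be a set of targets in which every non-ancestral member that contains a sink is a single node. As the state spaces and the lists $\I$ with entries in $\DD$ vary, the following are equivalent:
\begin{enumerate}
\item $h(\GG,\I)$ is bounded,
\item $g(\GG,\I)$ is bounded,
\item $\FF_{\GG,\I}$ is generated in bounded degree, and
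\item every member of $\DD$ is ancestral or a single sink, and for all $I,J\in\DD$ the set $\fa(I)\cap\fa(J)$ separates $\fa(I)\setminus\fa(J)$ from $\fa(J)\setminus\fa(I)$ in the skeleton of $\GG$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:degree} gives $(4)\Rightarrow(3)$, and \eqref{eq:hg} gives $(3)\Rightarrow(2)\Rightarrow(1)$. Suppose (4) fails. If some $I\in\DD$ is neither ancestral nor a single sink, then by hypothesis it contains no sink. An edge entering $I$ then extends to a directed path leaving $I$, and $h$ is unbounded by Theorem~\ref{thm:lower}. Otherwise two of the sets $\fa(I)$ are not compatible, and $h$ is unbounded by Proposition~\ref{prop:cycle}.
\end{proof}

\begin{example}
Take the chain $1\to2\to3$. Repeated interventions on node $1$ alone give bounded Helly number, as do repeated interventions on node $3$ alone. Combining the two does not, since $\fa(1)=\{1\}$ and $\fa(3)=\{2,3\}$ are disjoint and joined by an edge. After adding the edge $1\to3$ we have $\fa(1)\subset\fa(3)$, and the combined design is bounded. Repeated interventions on node $2$ give unbounded Helly number in both graphs.
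\end{example}

\section{Final Remarks}

Although interventional models are defined by pairwise comparisons, the results above show that the same is true of their varieties only under strong conditions on the targets. We close with the limits of these results and some questions.

\subsection{Statistical outlook}
For positive distributions, pairwise constraints decide membership in the model exactly, and nothing here changes that. Our lower bounds concern the variety, and their witnesses have negative entries. Example~\ref{ex:local} shows that such witnesses can lie arbitrarily close to the model when some contexts are rare. It would be useful to know whether equations in many experiments, such as the determinants arising from \eqref{eq:weights}, improve tests of polynomial constraints in that regime.

\subsection{Algebraic outlook}
Theorem~\ref{thm:main} leaves open the non-ancestral targets that have several nodes and contain a sink, unless one of our lower bounds applies to them. For DAGs that are not perfect, Theorems~\ref{thm:upper} and~\ref{thm:lower} give bounds but no characterization. Theorem~\ref{thm:three} suggests looking for an exact formula for $h$ for every perfect DAG with one targeted node. We do not know the true growth of $g$, even for the three-node chain.

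\end{document}
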